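# Minimax Over-identification Testing in High Dimensional Moment Restriction Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a misspecification must be before a model with $q$ moment restrictions can be refuted from $n$ i.i.d. observations, without assuming identification. If the moment function has bounded directional second moments and a Lipschitz mean, violations of order $\delta$ are detectable once $n^2\delta^4\ge H(\delta)\{q+H(\delta)\}$, where $H$ is the metric entropy of the parameter space. For every totally bounded parameter space, some moment function makes this bound sharp.

Consider next index models with $s$ active regressors out of $p$ and a fixed, regular, non-affine residual, such as the logit, probit or quantile residual. No test beats the order $1\wedge r_n$, where $r_n^4=H_s(q+H_s)/n^2$ and $H_s=s\log(ep/s)$. Provided the nonparametric part is no more complex than the parametric part, this is the minimax rate when $p/s$ is at least a power of $n$. It is also the rate when $q\ge H_s\log^3(en)$ and the moment function is Hölder continuous in mean square. When $s=p$, statistical query tests with polynomial resources miss some violations of fixed size.

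The dense linear model is an exception. For $q\ge p$, with violations measured over a larger ball than the null, its minimax rate is $1\wedge\{\log(1+(pq)^{1/4}/\sqrt n)/\log(1+p)\}$.

*Key words:* High dimensional models, median of means, minimax testing, moment restriction, over-identification, sparsity, weak identification

*JEL classification:* C12, C14, C26, C55

## 1 Introduction and examples

Dong, Gao and Linton [11] study the model

$$\mathbb E[m(V_i,\alpha^\intercal X_i,g(Z_i))]=0,\qquad i=1,\dots,n,\tag{1.1}$$

in which $m$ is a known $q$-vector of functions, $\alpha\in\mathbb R^p$ and the function $g$ are unknown, and $p$ and $q$ diverge. They test (1.1) with a self-normalised average of one linear combination $\kappa^\intercal m$. Their null distribution requires identification and $q^2(p+k)=o(n)$, where $k$ is the sieve dimension. Their power result says that the statistic diverges for some $\kappa$ whenever the violation is of larger order than $n^{-1/2}$. That $\kappa$, however, depends on the unknown distribution.

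Two questions therefore remain. What size of violation can a feasible test detect? How large may $p$ and $q$ be before the model cannot be refuted at all? We address both without identification conditions, since these are hard to defend when there are many endogenous regressors. In the following examples $W$ is a $q$-vector of instruments and $m=W\psi(Y,\alpha^\intercal X+g(Z))$.

**Example 1.1** (Partially linear endogenous model): $\psi(y,u)=y-u$.

**Example 1.2** (Nonlinear mean): $\psi(y,u)=y-f(u)$ with $f$ Lipschitz and not affine, for instance the logistic or normal distribution function.

**Example 1.3** (Instrumental quantile regression): $\psi(y,u)=1\{y\le u\}-\tau$ with $0<\tau<1$.

Our general result is an entropy equation for the detectable violation. It needs only second moments and a Lipschitz population moment, so $m$ may be discontinuous. For Examples 1.2 and 1.3, with $g$ in a fixed totally bounded class, it leads to an exact frontier: every fixed violation can be detected uniformly if and only if

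$$s\log(ep/s)\,\{q+s\log(ep/s)\}=o(n^2).$$

Here $s$ bounds the number of nonzero coefficients. Without sparsity and with $q\ge p$, the frontier is $pq=o(n^2)$. Thus the cost of the parameters multiplies the cost of the moments. The dense linear model does better: it can be refuted even when $p$ exceeds $n$.

The test of Hansen [13] has been extended to many moments by Donald et al. [10], Anatolyev and Gospodinov [1], Chao et al. [7] and Sunada et al. [20], among others. Chang et al. [6] treat sparse identified models, and Antoine and Lavergne [2] give an identification-robust specification test for linear models. With no unknown parameter, the Gaussian detection rate is $q^{1/4}/\sqrt n$ (Baraud [3]). Mikusheva and Sun [19] find the same scale for identification with one endogenous regressor. To our knowledge, none of this work gives the minimax cost of a growing number of possibly unidentified parameters.

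Several of our tools have earlier sources.

- The general test builds on the median-of-means estimators of Lugosi and Mendelson [18] and Joly and Lugosi [15]. Canonne et al. [5] use Gram matrices of subsamples for robust mean testing.
- The lower bound for index models uses a hidden sparse direction, as in Cai et al. [4]. Its computational version follows Feldman et al. [12] and Diakonikolas et al. [9].
- The closest work on the linear model is Kong and Valiant [16], who estimate explained variance by polynomial U-statistics with fewer observations than regressors. Thépaut and Verzelen [21] find the scale $(pq)^{1/4}$, and a logarithmic gain, for Schatten norms in Gaussian noise. Randomly rotated matrices with matching spectral moments appear in Chewi et al. [8].

Section 2 sets out the problem and the test, and Section 3 gives the general theory. Index models are studied in Section 4 and the linear model in Section 5. Section 6 concludes. Lemmas and proofs are in Appendices A and B.

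We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Positive constants $c,C$ may change from line to line and never depend on $n,p,q$ or $s$. The notation $a\asymp b$ means $cb\le a\le Cb$.

## 2 Testing procedure

Write $\theta=(\alpha,g)$, $m(\theta)=m(V,\alpha^\intercal X,g(Z))$ and $M(\theta)=\mathbb E\,m(\theta)$. In Sections 2 and 3, $\theta$ may range over any totally bounded metric space $(\Theta,d)$, and $m(\theta)$ may be any known function of $\theta$ and one observation.

**Assumption 2.1** *The observations are i.i.d. For all $\theta,\theta'\in\Theta$ and unit vectors $a\in\mathbb R^q$: (a) $\mathbb E[a^\intercal m(\theta)]^2\le1$; (b) $\|M(\theta)-M(\theta')\|\le d(\theta,\theta')$.*

Part (a) corresponds to the upper eigenvalue bound in Theorem 4.2 of [11]. Other known constants can be absorbed by rescaling $m$. Heteroskedasticity, heavy tails and irrelevant instruments are all allowed.

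Among the distributions satisfying Assumption 2.1, we test

$$H_0:\ M(\theta)=0\ \text{for some }\theta\in\Theta\qquad\text{versus}\qquad H_1(\delta):\ \inf_{\theta\in\bar\Theta}\|M(\theta)\|\ge\delta .$$

Here $\bar\Theta\supseteq\Theta$, and $\bar\Theta=\Theta$ unless stated otherwise. The *risk* of a test is its largest type I error plus its largest type II error. Fix $\eta\in(0,1)$; constants may depend on it. The *minimax separation* $\delta^*$ is the infimum of those $\delta$ for which some test has risk at most $\eta$. Enlarging $\bar\Theta$ can only reduce $\delta^*$, and $\delta^*\le1$ by Assumption 2.1(a).

Let $N(\varepsilon)$ be the largest size of a subset of $\Theta$ with pairwise distances exceeding $\varepsilon$. Put $H(\varepsilon)=1+\log N(\varepsilon)$ and

$$\delta_n=\inf\big\{\delta>0:\ n^2\delta^4\ge H(\delta)\{q+H(\delta)\}\big\}.\tag{2.1}$$

The test rests on an estimator of the inner product of two means. Given two independent samples of $q$-vectors, divide each into $K$ blocks of equal size, discarding any remainder. Denote the block means by $\bar A_i$ and $\bar B_j$. Let $\widehat x$ be the smallest minimiser of

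$$D(x)=\min_{|S|,|T|\ge3K/4}\ \max_{|u_i|,|v_j|\le1}\ \sum_{i\in S,\,j\in T}u_iv_j(\bar A_i^\intercal\bar B_j-x),\tag{2.2}$$

where $S,T\subseteq\{1,\dots,K\}$.

Now put $\delta=2\delta_n$ and $K=\lceil64\{H(\delta)+\log(2/\eta)\}\rceil$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\Theta$. For each $\theta\in\mathcal N$, apply (2.2) to the values of $m(\theta)$ in the two halves of the sample. This gives an estimator $\widehat Q(\theta)$ of $\|M(\theta)\|^2$. We reject when $\min_{\mathcal N}\widehat Q$ exceeds a constant multiple of $\delta^2$.

## 3 General theory

### 3.1 The entropy equation

**Theorem 3.1.** *(i) For every $m$, under Assumption 2.1, $\delta^*\le C(1\wedge\delta_n)$.*

*(ii) For every $\Theta$, $n$ and $q$ there is a moment function for which $\delta^*\ge c(1\wedge\delta_n)$.*

*The constants depend only on $\eta$.*

The proof is given in Appendix B. For a single parameter value, (2.1) gives the classical rate $q^{1/4}/\sqrt n$. When $q\le H(\delta_n)$ it reduces, up to constants, to the equation $n\delta^2=H(\delta)$ familiar from estimation. When $q$ is larger, the entropy enters through the product $qH(\delta)$.

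A union bound over ordinary median-of-means estimators would give $qH^2$ in place of $qH$. The improvement comes from Lemma A.1, which estimates a squared mean with Gaussian-type deviations under second moments alone.

The moment function in (ii) depends on $n$ and need not have index form. Section 4 gives lower bounds for fixed, familiar models.

### 3.2 Removing the logarithm

For a Euclidean ball, $H(\delta)$ contains a factor $\log(1/\delta)$. This factor can be removed when the number of moments is somewhat larger than the dimension.

**Assumption 3.1** *For all $\theta,\theta'\in\Theta$ and unit vectors $a$, $\ \mathbb E[a^\intercal\{m(\theta)-m(\theta')\}]^2\le d(\theta,\theta')$.*

The right side is not squared, so indicator functions are allowed.

**Theorem 3.2.** *Restrict both hypotheses to distributions satisfying Assumptions 2.1 and 3.1. Suppose that $H(\varepsilon)\le C_*\bar H\log(e/\varepsilon)$ for $\varepsilon\le1$, where $\bar H\ge1$, and that $q\ge\bar H\log^3(en)$. Then $\delta^*\le C(q\bar H)^{1/4}/\sqrt n$, where $C$ depends only on $C_*$ and $\eta$.*

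## 4 Index models and sparsity

Let $m(\theta)=W\psi(Y,\alpha^\intercal X+g(Z))$ for a fixed function $\psi$, and let

$$\Theta=\{\alpha\in\mathbb R^p:\ \|\alpha\|\le1,\ \alpha\text{ has at most }s\text{ nonzero entries}\}\times\mathcal G,\qquad 1\le s\le p .$$

The class $\mathcal G$ contains zero and its members are bounded by one. It has entropy $H_{\mathcal G}$ in $L^2(\pi)$, for a given density $\pi$. The metric is $d^2=\|\alpha-\alpha'\|^2+\|g-g'\|_{L^2(\pi)}^2$. The set $\bar\Theta$ may be any set between $\Theta$ and $\{\|\alpha\|\le4\}\times\mathcal G$. Define

$$H_s=s\log(ep/s),\qquad r_n=\{H_s(q+H_s)\}^{1/4}/\sqrt n .$$

**Assumption 4.1** *There is a distribution $\nu$ such that, with $F(u)=\int\psi(y,u)\,d\nu(y)$ and $\xi\sim N(0,1)$:*

*(a) $\int\psi(y,0)^2d\nu<\infty$ and $\int\{\psi(y,u)-\psi(y,u')\}^2d\nu\le C(|u-u'|+|u-u'|^2)$;*

*(b) $F$ is Lipschitz and not constant;*

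*(c) $\mathbb EF(t\xi+b)\ge c>0$ for $0\le t\le4$ and $|b|\le1$.*

This is a condition on $\psi$ alone. In Examples 1.1 and 1.2, take $\nu$ normal with a large mean. For binary logit and probit, take $\nu$ Bernoulli with success probability near one. In Example 1.3, take $\nu$ normal with a large negative mean. The function $F$ is affine only in Example 1.1.

### 4.1 Minimax rate

**Theorem 4.1.** *Let Assumption 4.1 hold. Suppose that $F$ is not affine, or that $s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$. Then $\delta^*\ge c(1\wedge r_n)$ for all $n,q\ge1$. The bound persists if Assumption 3.1 is also imposed.*

The least favourable distributions have Gaussian regressors, and $\mathbb E[WW^\intercal\mid Y,X,Z]$ is proportional to the identity. Hence the power attained at the unknown direction in Theorem 4.2 of [11] cannot be attained uniformly by a feasible test once $q$ or $H_s$ diverges.

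**Corollary 4.1.** *Let the conditions of Theorem 4.1 hold, and let $C_*$ and $\gamma'>0$ be fixed.*

*(i) If $\mathcal G$ is a fixed totally bounded class, then $\delta^*\to0$ if and only if $r_n\to0$.*

*(ii) If $p/s\ge n^{\gamma'}$ and $H_{\mathcal G}(r_n)\le C_*H_s$, then $\delta^*\asymp1\wedge r_n$.*

*(iii) If $H_{\mathcal G}(\varepsilon)\le C_*H_s\log(e/\varepsilon)$ for $\varepsilon\le1$, then $\delta^*\le Cr_n\log^{1/2}(e/r_n)$ whenever $r_n\le1$. If in addition Assumption 3.1 is imposed and $q\ge H_s\log^3(en)$, then $\delta^*\asymp1\wedge r_n$.*

Part (ii) covers the ultra high dimensional case. The number of candidate regressors may be exponential in a power of $n$, but the number of moments must be $o(n^2/H_s)$. For a Hölder ball of smoothness $\beta$ on a cube of dimension $d_Z$, the entropy condition in (ii) holds when $r_n^{-d_Z/\beta}\le CH_s$. The entropy condition in (iii) holds for a linear sieve of dimension $O(H_s)$.

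### 4.2 Computation

The test in Section 2 searches a net of $\Theta$. The next result shows that a large class of algorithms cannot avoid an expensive search.

A *statistical query test* with tolerance $\tau$ adaptively chooses functions of one observation with values in $[-1,1]$. It learns the expectation of each up to an adversarial error of at most $\tau$.

**Theorem 4.2.** *Let Assumption 4.1 hold with $F$ not affine. For every integer $k\ge2$ there are $\delta_k,c_k>0$, not depending on $p,q,s$, such that a statistical query test making $Q$ queries with tolerance $\tau$ has risk at least $1-4Q\exp(-c_kH_s\tau^{4/k})$ against $H_1(\delta_k)$.*

Take $s=p$, $\tau=p^{-a}$ and $k\ge8a$. Then $\exp(c\sqrt p)$ queries are needed to detect a violation of fixed size. By Corollary 4.1, unrestricted tests detect it as soon as $p(p+q)=o(n^2)$.

## 5 The dense linear model

Theorem 4.1 excludes affine residuals without sparsity. We now show that this exclusion is necessary.

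Let $m(\alpha)=W(Y-\alpha^\intercal X)$. Let $\Theta$ be the unit ball of $\mathbb R^p$, and let $\bar\Theta$ be any set containing the ball of radius 4. The choice $\bar\Theta=\mathbb R^p$ corresponds to [11]. Put $\rho=(pq)^{1/4}/\sqrt n$, which is of the same order as $r_n$ when $s=p\le q$.

**Theorem 5.1.** *Under Assumption 2.1, for all $n\ge1$ and $q\ge p\ge1$,*

$$\delta^*\asymp1\wedge\frac{\log(1+\rho)}{\log(1+p)} .$$

*The lower bound holds already for jointly Gaussian $(Y,X,W)$.*

For $\rho\le1$ the rate is $\rho/\log(1+p)$, against at least $c\rho$ for the non-affine residuals of Section 4. If $p=n$ and $q=2n$, logit and quantile models have undetectable violations of fixed size. The linear model can then still be refuted at distance $C/\log n$.

To define the optimal test, let $U=(Y,X^\intercal)^\intercal$, with coordinates indexed by $0,\dots,p$ and basis vectors $e_0,\dots,e_p$. Let $G=\mathbb E[WU^\intercal]$. For an integer $J\ge1$ define the even polynomial

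$$\phi(x)=\Big(\frac{\sin J\vartheta}{J\sin\vartheta}\Big)^2,\qquad x=2\sin\vartheta,$$

and put $f=e_0^\intercal\phi((G^\intercal G)^{1/2})e_0$. This is a linear combination of the numbers $e_0^\intercal(G^\intercal G)^le_0$, $l<J$. For $l\ge1$, estimate each by the average of

$$Y_{i_1}(W_{i_1}^\intercal W_{i_2})(U_{i_2}^\intercal U_{i_3})\cdots(W_{i_{2l-1}}^\intercal W_{i_{2l}})Y_{i_{2l}}$$

over distinct indices. Call the resulting unbiased estimator $\widehat f$. The test rejects when $\widehat f<5/16$. It does not estimate $\alpha$, and for a violation of fixed size a fixed $J$ suffices, so it runs in polynomial time.

## 6 Conclusion

Without identification, the detectable violation of a moment restriction model is governed, in the worst case over moment functions, by the equation $n^2\delta^4=H(\delta)\{q+H(\delta)\}$. Logit, probit and quantile models obey the corresponding frontier, and the dense linear model escapes it.

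Some questions are not settled here. For a fixed nonlinear residual, a logarithmic gap remains when $p/s$ is small and $q<H_s\log^3(en)$, and the cost of a very rich class $\mathcal G$ is only bounded from above. Our lower bounds use weakly identified distributions, so identification can improve the rates. Finally, the critical values come from finite sample inequalities and are conservative.

## A Lemmas

We use standard Gaussian and sub-exponential inequalities from Vershynin [22], and the following net bound. Let $T$ be a random symmetric matrix of order $k$ with $\|b^\intercal Tb\|_r\le\sigma\sqrt r+\kappa r$ for all unit $b$ and all $r\ge1$. Then

$$\big\|\,\|T\|\,\big\|_r\le C\{\sigma\sqrt{k+r}+\kappa(k+r)\}.\tag{A.1}$$

To see this, take moments of order $k+r$ over a $1/4$-net of size at most $9^k$.

**Lemma A.1.** *Suppose the two samples in (2.2) are i.i.d. of size $N$, with means $\mu_A,\mu_B$ and covariance matrices at most $\sigma_A^2I,\sigma_B^2I$. If $64\le K\le N$, then with probability at least $1-e^{-K/64}$,*

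$$|\widehat x-\mu_A^\intercal\mu_B|\le C\Big\{\sigma_A\sigma_B\frac{K+\sqrt{Kq}}N+(\sigma_A\|\mu_B\|+\sigma_B\|\mu_A\|)\sqrt{\frac KN}\Big\}.$$

*Proof.* Write $\bar A_i=\mu_A+\xi_i$ and $\bar B_j=\mu_B+\zeta_j$. The covariance matrices of $\xi_i$ and $\zeta_j$ are at most $s_A^2I$ and $s_B^2I$, where $s_A^2=2K\sigma_A^2/N$ and $s_B^2=2K\sigma_B^2/N$. Let $\Delta(S,T)$ be the inner maximum in (2.2) at $x_0=\mu_A^\intercal\mu_B$. It increases with $S$ and $T$. Let $\Delta$ be its value for the full index sets.

We first bound $\mathbb E\Delta$. Let $\chi=\sum_j\epsilon_j\zeta_j$, with independent random signs $\epsilon_j$. Symmetrisation and contraction (Ledoux and Talagrand [17], Theorem 4.12) give, for any fixed bounded $\mathcal V\subset\mathbb R^q$,

$$\mathbb E\sup_{v\in\mathcal V}\sum_j|v^\intercal\zeta_j|\le Ks_B\sup_{\mathcal V}\|v\|+4\,\mathbb E\sup_{\mathcal V}|v^\intercal\chi|.\tag{A.2}$$

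Apply this conditionally on the $\xi_i$, with $\mathcal V=\{\sum_iu_i\xi_i:|u_i|\le1\}$. Then $\sup_{\mathcal V}|v^\intercal\chi|=\sum_i|\xi_i^\intercal\chi|$, whose mean is at most $Ks_As_B\sqrt{Kq}$. Also $\sup_{\mathcal V}\|v\|=\sup_{\|w\|\le1}\sum_i|w^\intercal\xi_i|$. By (A.2) for the $\xi_i$ and the unit ball, its mean is at most $s_A(K+4\sqrt{Kq})$. Adding the terms linear in $\xi_i$ and $\zeta_j$,

$$\mathbb E\Delta\le K^2E_0,\qquad E_0:=s_As_B(1+8\sqrt{q/K})+s_A\|\mu_B\|+s_B\|\mu_A\| .$$

Let $\Psi$ be the least number of rows and columns whose deletion gives $\Delta(S,T)\le2K^2E_0$. Markov's inequality gives $P(\Psi=0)\ge1/2$. Changing one of the $2K$ independent blocks changes $\Psi$ by at most one. By the bounded differences inequality, each tail of $\Psi-\mathbb E\Psi$ beyond $t$ has probability at most $e^{-t^2/K}$. Hence $\mathbb E\Psi\le\sqrt K\le K/8$ and $P(\Psi>K/4)\le e^{-K/64}$.

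When $\Psi\le K/4$ we have $D(\widehat x)\le D(x_0)\le2K^2E_0$. The sets attaining these two minima share at least $K/2$ rows and $K/2$ columns. Restricting to those rows and columns gives $(K/2)^2|\widehat x-x_0|\le4K^2E_0$. □

For the next lemma, let $I$ be uniform on $\{1,\dots,q\}$, let $S$ be a uniform sign, and let $X$ have any distribution, all independent under a base measure. Let $h_j$ be functions of $X$ with mean zero and $|h_j|\le B$. For $\omega\in\{\pm1\}^q$ and $\varepsilon(1+B)\le1/2$, consider the densities

$$1+\varepsilon S\omega_I\{1+h_j(X)\}\qquad\text{and}\qquad1+\varepsilon S\omega_I.\tag{A.3}$$

Let $P_0$ and $P_1$ be the respective laws of $n$ observations, mixed over uniform $\omega$ and over an independent prior on $j$.

**Lemma A.2.** *Let $j,j'$ be independent draws from the prior, and let $\beta=\int h_jh_{j'}$ under the base measure. Then*

$$1+\chi^2(P_0\|P_1)\le\mathbb E\exp(C_B\Lambda|\beta|),\qquad\Lambda=n\varepsilon^2\min(1,n\varepsilon^2/q).$$

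*Moreover, if $n^2\varepsilon^4\le c^4\bar H(q+\bar H)$ with $c\le1$, then $\Lambda\le2c^2\bar H$.*

*Proof.* The variables $I_1,\dots,I_n$ have the same law under $P_0$ and $P_1$. Given them and $j,j'$, the $P_1$-expectation of the product of the two likelihood ratios factorises over the $q$ cells.

Consider a cell with $N$ observations. For $\omega=\pm1$ and a subset $T$ of them, put $p_\omega(T)=\prod_{i\notin T}(1+\varepsilon\omega S_i)$ and $\bar p=(p_++p_-)/2$. Integrating over the $X_i$, the factor of this cell is

$$\sum_T(\varepsilon^2\beta)^{|T|}\ \mathbb E_S\frac{\{p_+(T)+(-1)^{|T|}p_-(T)\}^2}{4\bar p(\emptyset)},$$

where $\mathbb E_S$ averages over uniform signs. The term $T=\emptyset$ equals one. Since $\bar p(\emptyset)\ge2^{-|T|}\bar p(T)$, each expectation is at most $2^{|T|}$. For $|T|=1$ it is also at most

$$2\,\mathbb E_S\big(\sqrt{p_+(T)}-\sqrt{p_-(T)}\big)^2=4\{1-(1-\varepsilon^2)^{(N-1)/2}\}\le4(N-1)\varepsilon^2 .$$

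With $u=2\varepsilon^2|\beta|$, the factor is therefore bounded both by $(1+u)^N$ and by

$$1+2u\varepsilon^2N(N-1)+\sum_{k\ge2}\tbinom Nku^k .$$

The first bound gives $\exp(2n\varepsilon^2|\beta|)$ for the product over cells.

The second bound increases with $N$. Multinomial counts are negatively associated (Joag-Dev and Proschan [14]), so the mean of a product of nonnegative increasing functions of them is at most the product of the means. Also $\mathbb E\binom Nk\le(n/q)^k/k!$ and $|\beta|\le B^2$. When $n\varepsilon^2\le q$, each mean is thus at most $1+C_B|\beta|\varepsilon^4n^2/q^2$. This proves the first claim. The second follows by treating $q\le\bar H$ and $q>\bar H$ separately. □

**Lemma A.3.** *In the setting of Section 5, suppose that $q\ge p$ and $\mathbb E(a^\intercal W)^2(b^\intercal U)^2\le\|a\|^2\|b\|^2$ for all $a,b$. There are absolute constants $c_0,C$ such that, if $c\le c_0$ and $1\le J\le c\log(1+p)/\log(1+\rho)$, then $2J\le n$ and $\widehat f$ has standard deviation at most $Cc$.*

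*Proof.* Since $\rho\ge\sqrt{p/n}$, we have $\log(1+p)/\log(1+\rho)\le C\sqrt n$. Hence $2J\le n$ for small $c_0$.

*Step 1: expansion.* Define polynomials $S_j$ by $\sum_jS_j(x)z^j=(1-zx+z^2)^{-1}$. They satisfy $|S_j|\le2$ on $[-1,1]$ and $S_{2j}(2\sin\vartheta)=(-1)^j\cos((2j+1)\vartheta)/\cos\vartheta$. The Fourier expansion of the Fejér kernel gives

$$\phi=\sum_{j<J}\frac{2(J-j)-1}{J^2}(-1)^jS_{2j},$$

where the weights sum to one. For a matrix $E$, let $\mathbf E=\begin{pmatrix}0&E^\intercal\\E&0\end{pmatrix}$ denote its dilation. Then $\|\mathbf G\|\le1$, and it suffices to treat $f(G)=e_0^\intercal S_j(\mathbf G)e_0$ with $j\le2J$.

Let $f_k(E)$ be the part of $f(G+E)$ of degree $k$ in $E$. By the generating function, it is a sum of $\binom jk$ terms

$$e_0^\intercal D_0\mathbf ED_1\cdots\mathbf ED_ke_0,\tag{A.4}$$

where each $D_i$ is one of the matrices $S_l(\mathbf G)$.

Let $F_k$ be the symmetric multilinear form of $f_k$, and let $E_i=W_iU_i^\intercal-G$. Hoeffding's decomposition gives $\operatorname{Var}\widehat f=\sum_{k\ge1}\binom nk^{-1}\mathbb EF_k(E_1,\dots,E_k)^2$.

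Let $\Gamma=(\Gamma_1+\mathrm i\Gamma_2)/\sqrt2$, where $\Gamma_1,\Gamma_2$ are independent centred Gaussian matrices with the covariance of $E_1$. Wick's formula gives $\mathbb E|f_k(\Gamma)|^2=k!\,\mathbb EF_k(E_1,\dots,E_k)^2$. As $k!\binom nk\ge(n/e)^k$,

$$\operatorname{sd}(\widehat f)\le\sum_{k\ge1}(e/n)^{k/2}\|f_k(\Gamma)\|_2 .\tag{A.5}$$

The dilation $\mathbf\Gamma$ is formed without complex conjugation.

*Step 2: one term.* Let $\Pi$ project on $\mathbb R^{p+1}\oplus\operatorname{range}(G)$, a space of dimension at most $2p+2$. Each $D_i$ commutes with $\Pi$ and is a scalar on the range of $\Pi^\perp=I-\Pi$. Also $\Pi^\perp\mathbf\Gamma\Pi^\perp=0$.

Insert $\Pi+\Pi^\perp$ between the factors of (A.4). This gives at most $2^k$ products whose random factors are

$$N_1=\Pi\mathbf\Gamma\Pi\qquad\text{and}\qquad N_2=\Pi\mathbf\Gamma\Pi^\perp\mathbf\Gamma\Pi,$$

with degrees adding to $k$.

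For real unit $b$, the vectors $\Gamma_1b$ and $\Gamma_2b$ have covariance at most $I_q$. The real and imaginary parts of the quadratic form of $N_2$ at $b$ are centred quadratic forms in these vectors. By the Hanson–Wright inequality, their $L^r$ norms are at most $C(\sqrt{qr}+r)$. Put $\lambda=\{(p+k)(q+k)\}^{1/4}$. Then (A.1) shows that, in $L^{2k}$,

$$\|N_1\|\le C\lambda,\qquad\|N_2\|\le C\lambda^2,\qquad\|\Gamma\|\le C\sqrt{q+k}\le C\lambda^2/\sqrt p .$$

Each product has mean zero, because $e^{\mathrm it}\Gamma$ has the law of $\Gamma$. We bound its gradient with respect to the underlying standard Gaussian variables. For fixed $x,y$, the gradient of $x^\intercal\mathbf\Gamma y$ has norm at most $C\|x\|\|y\|$. Differentiating a factor $N_1$ thus replaces its norm by $C\le C\lambda/\sqrt p$. Differentiating a factor $N_2$ replaces its norm by $C\|\Gamma\|$. The Gaussian Poincaré inequality and Hölder's inequality give

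$$\|f_k(\Gamma)\|_2\le\tbinom{2J}k(C\lambda)^k/\sqrt p .$$

*Step 3: summation.* By (A.5),

$$\operatorname{sd}(\widehat f)\le p^{-1/2}\sum_{k=1}^{2J}\tbinom{2J}k\big(C\rho\sqrt{1+k/p}\big)^k .$$

The terms with $k\le p$ contribute at most $p^{-1/2}\{(1+C\rho)^{2J}-1\}\le p^{-1/2}\{(1+p)^{Cc}-1\}\le Cc$.

Terms with $k>p$ occur only if $2J>p$. In that case $\log(1+\rho)\le2c$, so $\rho\le1$ and $J\rho\le2c\sqrt p$. Since $\binom{2J}k\le(2eJ/k)^k$, the $k$th term is then at most $(Cc)^k$. □

**Lemma A.4.** *Let $0\le L\le p/2$. For $t\in[0,1]$, let $A_t=A_0+t\sigma^2e_Le_L^\intercal$ be symmetric, tridiagonal and supported on coordinates $0,\dots,L$, with $\|A_t\|\le4\sigma^2$. Let $u_i\sim N(0,(I_{p+1}-\kappa_iA_t)^{-1})$ be finitely many independent vectors, and put*

$$R=\Big(p\sum_i\kappa_i^2\Big)^{1/2}+p\max_i|\kappa_i| .$$

*Let $T$ be a $[0,1]$-valued function of the $u_i$ that is invariant under common rotations of coordinates $1,\dots,p$. There is an absolute constant $C_0$ such that, if $C_0\sigma^2R/p\le\gamma\le1/2$ and $\gamma^L\le1/p$, then $|\mathbb E_1T-\mathbb E_0T|\le\gamma$.*

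*Proof.* Put $D=R^{-1}\sum_i\kappa_i(u_iu_i^\intercal-I)$. The density with respect to the standard Gaussian law is proportional to $\exp\{R\operatorname{tr}(A_tD)/2\}$. Hence

$$\frac{d}{dt}\mathbb E_tT=\frac{\sigma^2R}2\operatorname{Cov}_t(T,D_{LL}).\tag{A.6}$$

Fix $t$ and write $A=A_t$. Call the $p'=p-L\ge p/2$ coordinates above $L$ the bulk. Let $B$ be the bulk block of $D$, and let $v_b$ be the bulk part of its column $b$. For $0\le b\le L$ define

$$F_{b,0}=D_{bL},\qquad F_{b,k}=v_b^\intercal B^{k-1}v_L\quad(k\ge1).$$

*Step 1: moments.* We have $\|\mathbb ED\|\le2R\|A\|/p\le1$. Bernstein's inequality and (A.1) then bound the $L^r$ norm of $\|D\|$ by an absolute constant for $r\le8p$.

The gradient of $\operatorname{tr}B^k$ in the bulk part $w_i$ of $u_i$ is $2k\kappa_iB^{k-1}w_i/R$. The $w_i$ are standard Gaussian, and $\|\sum_i\kappa_i^2\|w_i\|^2\|_2\le2R^2$. By the Poincaré inequality, there is therefore an absolute $K\ge1$ such that, for $k\le L$,

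$$\|F_{b,k}\|_2\le K^{k+1},\qquad|\mathbb E\operatorname{tr}B^k|\le p'K^k,\qquad\operatorname{sd}(\operatorname{tr}B^k)\le K^k.\tag{A.7}$$

*Step 2: integration by parts.* Fix $1\le b\le L$. For $j$ in the bulk, let $\partial_j$ differentiate along the rotation generated by $e_je_b^\intercal-e_be_j^\intercal$. Then

$$\partial_jB=e_jv_b^\intercal+v_be_j^\intercal,\qquad\partial_jv_L=D_{bL}e_j-1\{b=L\}Be_j,\qquad\partial_j\operatorname{tr}(AD)=-2\sum_yA_{by}e_j^\intercal v_y .$$

These rotations preserve $T$ and the standard Gaussian law. So for any polynomial $P$ in the data,

$$\mathbb E[T\,\partial_jP]=R\sum_yA_{by}\mathbb E[TP\,e_j^\intercal v_y].$$

The same identity holds with $T$ replaced by one. Take $P=e_j^\intercal B^kv_L$ and sum over $j$:

$$\operatorname{Cov}\Big(T,\ \sum_{i=0}^k\operatorname{tr}(B^i)F_{b,k-i}+kF_{b,k}-1\{b=L\}\operatorname{tr}B^{k+1}\Big)=R\sum_yA_{by}\operatorname{Cov}(T,F_{y,k+1}).$$

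Put $x_{b,k}=|\operatorname{Cov}(T,F_{b,k})|$. Split each trace into its mean and its fluctuation, and use $\operatorname{tr}B^0=p'$ and (A.7). For $k<L$ this yields

$$p'x_{b,k}\le p'\sum_{i=1}^kK^ix_{b,k-i}+(k+1)K^{k+1}+12\sigma^2R\max_{|y-b|\le1}x_{y,k+1}.$$

*Step 3: contraction.* Let $z_l=\max\{(3K)^{-k}x_{b,k}:L-l\le b\le L,\ 0\le k\le l\}$. For $l<L$, the last display gives

$$z_l\le z_l/2+2K/p+72K\sigma^2Rz_{l+1}/p .$$

With $C_0=144K$, this implies $z_l\le4K/p+\gamma z_{l+1}$. Also $z_L\le K$ by (A.7). Hence $x_{L,0}=z_0\le8K/p+K\gamma^L\le9K/p$. Integrating (A.6) over $t$ completes the proof. □

## B Proofs of the main results

**Proof of Theorem 3.1.** (i) Since $\delta^*\le1$, we may assume that $\delta=2\delta_n$ is below a small constant. Then (2.1) gives $K\le CH(\delta)\le Cn\delta^2\le\lfloor n/2\rfloor$ and $K+\sqrt{Kq}\le Cn\delta^2$. By Lemma A.1 and a union bound, with probability at least $1-\eta/2$,

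$$\big|\widehat Q(\theta)-\|M(\theta)\|^2\big|\le C(\delta^2+\delta\|M(\theta)\|)\le\tfrac12\|M(\theta)\|^2+C_1\delta^2\quad\text{for all }\theta\in\mathcal N.\tag{B.1}$$

Reject when $\min_{\mathcal N}\widehat Q>(C_1+2)\delta^2$. Under $H_0$, Assumption 2.1(b) gives a point of $\mathcal N$ with $\|M\|\le\delta$, so the test accepts on (B.1). If $\inf_\Theta\|M\|^2>(4C_1+4)\delta^2$, it rejects on (B.1).

(ii) Put $\delta=(1\wedge\delta_n)/2$, so that $n^2\delta^4<H(\delta)\{q+H(\delta)\}$. Choose $\delta$-separated points $\theta_1,\dots,\theta_N$ with $N=N(\delta)$. The functions $b_j(\theta)=\{1-2d(\theta,\theta_j)/\delta\}_+$ are positive on disjoint sets. Let $X$ consist of $N$ independent signs, and define

$$m(\theta)=\tfrac12\sqrt q\,Se_I\Big\{1-\sum_lb_l(\theta)X_l\Big\},$$

where $e_I$ is a coordinate vector of $\mathbb R^q$. Use (A.3) with $h_j=X_j$, uniform $j$ and $\varepsilon=c\delta$.

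Under the first density, $M(\theta)=\varepsilon\omega\{1-b_j(\theta)\}/(2\sqrt q)$, so $H_0$ holds. Under the second, $\|M(\theta)\|=\varepsilon/2$ for all $\theta$. Assumption 2.1 holds for both.

Here $\beta=1\{j=j'\}$. Lemma A.2 gives $\chi^2\le\{(eN)^{Cc^2}-1\}/N\le Cc^2$ for small $c$. Every test has risk at least $1-\sqrt{\chi^2}$, which exceeds $\eta$ when $c$ is small. □

**Proof of Theorem 3.2.** Put $\delta=(q\bar H)^{1/4}/\sqrt n$, which we may assume small, and $\ell=\log(e/\delta)\le\log(en)$. Then $\bar H\ell^{3/2}\le\sqrt{q\bar H}=n\delta^2$. In particular, all block numbers below are small relative to $n$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\Theta$.

On the first half of the sample, compute $\widehat Q$ on $\mathcal N$ with $K\asymp\bar H\ell$. As in (B.1), with probability at least $1-\eta/4$ all errors are at most $\|M\|^2/2+C\delta^2\sqrt\ell$. Keep the set $\mathcal S$ of points with $\widehat Q\le(C+2)\delta^2\sqrt\ell$, and reject if it is empty. On this event $\mathcal S$ contains every net point with $\|M\|\le\delta$, and

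$$\|M(\theta)\|\le\delta_1:=C\delta\ell^{1/4}\quad\text{for all }\theta\in\mathcal S.$$

Condition on the first half. Put $\varepsilon_l=\exp(1-2^l)$, and let $l^*$ be the first $l\ge0$ with $\varepsilon_l\le\delta$. Then $2^{l^*}\le2\ell$. Let $\mathcal S_l$ be a maximal $\varepsilon_l$-separated subset of $\mathcal S$. We have $\log|\mathcal S_l|\le C_*\bar H2^l$ and $\mathcal S_{l^*}=\mathcal S$. Give each $\theta\in\mathcal S_l$ a parent $\theta'\in\mathcal S_{l-1}$ within distance $\varepsilon_{l-1}$.

On the second half, use (2.2) with $K_l\asymp\bar H2^l$ blocks. At level zero, estimate $\|M(\theta)\|^2$. At level $l\ge1$, estimate

$$\|M(\theta)\|^2-\|M(\theta')\|^2=\{M(\theta)-M(\theta')\}^\intercal\{M(\theta)+M(\theta')\}.$$

In Lemma A.1 we may take $\sigma_A^2=\varepsilon_{l-1}$, with $\varepsilon_{-1}:=1$, and $\sigma_B=2$. Both means have norm at most $2\delta_1$. Choose the constant in $K_l$ so that all these bounds hold together with probability at least $1-\eta/4$.

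Summing along the chain of parents estimates $\|M\|^2$ on $\mathcal S$ with error at most

$$C\sum_{l\le l^*}2^{l/2}\Big\{\varepsilon_{l-1}^{1/2}\delta^2+\delta_1\sqrt{\bar H/n}\Big\}\le C\Big\{\delta^2+\delta\ell^{3/4}\sqrt{\bar H/n}\Big\}\le C_2\delta^2 .$$

Reject when the smallest estimate exceeds $(C_2+1)\delta^2$, and conclude as in Theorem 3.1(i). □

**Proof of Theorem 4.1.** Suppose first that $F$ is not affine. The functions $1,\xi,F(\xi)$ are then linearly independent in $L^1$. So there is a bounded function $h$ with

$$\mathbb Eh(\xi)=\mathbb E\xi h(\xi)=0,\qquad\mathbb Eh(\xi)F(\xi)=-\mathbb EF(\xi).$$

Let $X\sim N(0,I_p)$, and use (A.3) with $h_\alpha(X)=h(\alpha^\intercal X)$ for unit vectors $\alpha$. Draw $Y\sim\nu$ and $Z\sim\pi$ independently of each other and of $(I,S,X)$. Put $W=w\sqrt q\,Se_I$ for a small constant $w$.

Under either density, $I$ is independent of $(Y,X,Z)$, and $(Y,X,Z)$ has its base law. Thus $\mathbb E[WW^\intercal\mid Y,X,Z]=w^2I_q$. Under the first density,

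$$M(\tilde\alpha,g)=\frac{w\varepsilon\omega}{\sqrt q}\,\mathbb E\big[\{1+h(\alpha^\intercal X)\}F(\tilde\alpha^\intercal X+g(Z))\big],$$

and under the second the same formula holds with $h=0$.

By Assumption 4.1(a) and (b), Assumptions 2.1 and 3.1 hold when $w$ is small. The first density gives $M(\alpha,0)=0$. By Assumption 4.1(c), the second gives $\|M\|\ge c\varepsilon$ on $\bar\Theta$.

For the prior on $\alpha$, take $s$ disjoint groups of $b=\lfloor p/s\rfloor$ coordinates. In each group, set one uniformly chosen coordinate to $\pm s^{-1/2}$ with a uniform sign. For two independent draws, $\alpha^\intercal\alpha'=s^{-1}\sum_{l\le s}\zeta_l$. The $\zeta_l$ are independent and symmetric, with values in $\{0,\pm1\}$ and $P(\zeta_l\ne0)=1/b$.

Since $\mathbb E\exp\{\zeta_l^2\log(1+b)\}=2$, the bound for sums of independent sub-Gaussian variables gives

$$\mathbb E\exp\{c_1H_s(\alpha^\intercal\alpha')^2\}\le2\tag{B.2}$$

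for an absolute $c_1>0$.

The Hermite expansion of $h$ starts at degree two or higher, so $|\beta|\le C(\alpha^\intercal\alpha')^2$. Take $\varepsilon=c(1\wedge r_n)$. Lemma A.2, (B.2) and Jensen's inequality give $1+\chi^2\le2^{Cc^2}$ for small $c$. The lower bound follows.

If $F$ is affine and not constant, drop the condition $\mathbb E\xi h(\xi)=0$. Then $|\beta|\le C|\alpha^\intercal\alpha'|\le Cs^{-1}\sum_l|\zeta_l|$. With $x=Cc^2$, Lemma A.2 gives

$$1+\chi^2\le\exp\big[s\{(ep/s)^x-1\}/b\big]\le\exp\big[2p^{-2\gamma}\{(ep)^x-1\}\big].$$

This tends to one as $c\to0$, uniformly in $p$. □

**Proof of Corollary 4.1.** Take a product of $\varepsilon$-nets of the two factors of $\Theta$. For $\varepsilon\le1$ this gives

$$H(3\varepsilon)\le H_s+s\log(3/\varepsilon)+H_{\mathcal G}(\varepsilon).$$

In (i), it follows that $H(\varepsilon)\le C_\varepsilon H_s$ for each fixed $\varepsilon$, so $r_n\to0$ implies $\delta_n\to0$.

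In (ii), suppose $r_n\le1$. As $r_n\ge n^{-1/2}$, we have $s\log(3/r_n)\le CH_s$. Hence $H(3r_n)\le CH_s$ and $\delta_n\le Cr_n$.

In (iii), $H(\varepsilon)\le CH_s\log(e/\varepsilon)$, so $\delta_n\le Cr_n\log^{1/2}(e/r_n)$. Theorem 3.2 also applies, with $\bar H=H_s$.

Theorems 3.1(i), 3.2 and 4.1 now give all the claims. □

**Proof of Theorem 4.2.** A Lipschitz function that is not affine is not a polynomial. In the proof of Theorem 4.1 we may therefore choose $h$ orthogonal to all polynomials of degree below $k$. Then $|\beta|\le C_k|\alpha^\intercal\alpha'|^k$. Fix $\omega$ and a small constant $\varepsilon$, which determines $\delta_k$.

For any query, the expectations under the two densities differ by $\varepsilon\int\varphi h_\alpha$, for some function $\varphi$ of $X$ with $|\varphi|\le1$. Let $\mathcal A=\{\alpha:\int\varphi h_\alpha>\tau\}$ have prior probability $\varpi>0$, and put $r=\log(e/\varpi^2)$. The Cauchy–Schwarz inequality, Hölder's inequality and (B.2) give

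$$\tau^2\le\mathbb E[\beta\mid\alpha,\alpha'\in\mathcal A]\le C_k\big(\varpi^{-2}\mathbb E|\alpha^\intercal\alpha'|^{kr}\big)^{1/r}\le C_k(r/H_s)^{k/2}.$$

Hence $\varpi\le2\exp(-c_kH_s\tau^{4/k})$. The same bound holds for deviations below $-\tau$.

Let the oracle answer with the expectation under the second density whenever that answer is admissible. With probability at least $1-4Q\exp(-c_kH_s\tau^{4/k})$ over $\alpha$ and the randomisation of the test, the two hypotheses then produce identical answers. □

**Proof of Theorem 5.1.** *Upper bound.* Average Assumption 2.1(a) over $\alpha$ and $-\alpha$. This gives $\mathbb E(a^\intercal W)^2\{Y^2+(\alpha^\intercal X)^2\}\le1$ for unit $a$ and $\alpha$, which implies the moment condition of Lemma A.3.

Take $J=\lfloor c\log(1+p)/\log(1+\rho)\rfloor$. If $J=0$, the bound $\delta^*\le1$ suffices. Otherwise, note that on $[-1,1]$,

$$\phi(0)=1,\qquad0\le\phi(x)\le\min\{1,4/(Jx)^2\}\le2/(1+J^2x^2/4).$$

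Under $H_0$, the vector $v=(1,-\alpha^\intercal)^\intercal$ lies in the kernel of $G$, so $f\ge1/\|v\|^2\ge1/2$. Under $H_1(9/J)$,

$$f\le2e_0^\intercal(I+J^2G^\intercal G/4)^{-1}e_0=\frac2{\min_{v:\,v_0=1}\{\|v\|^2+J^2\|Gv\|^2/4\}}\le\frac2{17}.$$

The last step treats $\|\alpha\|>4$ and $\|\alpha\|\le4$ separately. For small $c$, Lemma A.3 and Chebyshev's inequality bound the risk by $\eta$. Thus $\delta^*\le9/J$.

*Lower bound.* Put $\eta'=(1-\eta)/10$ and define

$$\gamma=\frac{\min(\eta',e^{-10})}{1+\rho},\qquad L=\Big\lceil\frac{\log p}{\log(1/\gamma)}\Big\rceil,\qquad\sigma=c_2\min(1,\rho),$$

with $c_2$ small. Then $L\le p/2$ and $\gamma^L\le1/p$. For $L\ge1$, define $A_t$ by

$$v^\intercal A_tv=\sigma^2\Big\{(L^{-1/2}v_0-v_1)^2+\sum_{j=2}^L(v_{j-1}-v_j)^2+tv_L^2\Big\}.$$

For $L=0$, let $A_t=t\sigma^2e_0e_0^\intercal$.

We have $\|A_t\|\le4\sigma^2$. The kernel of $A_0$ contains a vector $(1,-\alpha^\intercal)^\intercal$ with $\|\alpha\|\le1$, namely the one with $v_1=\dots=v_L=L^{-1/2}$ and zeros beyond. By the Cauchy–Schwarz inequality, $v^\intercal A_1v\ge\sigma^2/(L+1)^2$ whenever $v_0=1$.

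*The two priors.* Let $A=OA_tO^\intercal$ with $t\in\{0,1\}$, where $O$ is a uniform rotation of coordinates $1,\dots,p$. Define $\kappa$, weights $\kappa_i$ and matrices $\tilde A,\Sigma$ as follows.

- If $q<n$, let $\kappa=C_3n/q$, and take $q$ weights equal to $\kappa$. Put $\Sigma_+=(I-\kappa A)^{-1}$, $\tilde A=(\Sigma_+-I)/\kappa$ and $\Sigma=I$.
- If $q\ge n$, let $\kappa=C_3\sqrt{n/q}$, and take $n$ weights equal to $\kappa$ and $n$ equal to $-\kappa$. Put $\Sigma_\pm=(I\mp\kappa A)^{-1}$, $\tilde A=(\Sigma_+-\Sigma_-)/(2\kappa)$ and $\Sigma=(\Sigma_++\Sigma_-)/2-\tilde A$.

In both cases $R/p\le C(\rho^{-2}+\rho^{-1})$, so $\sigma^2R/p\le Cc_2^2/(1+\rho)$. For small $c_2$, Lemma A.4 therefore applies. Moreover $A\preceq\tilde A\preceq2A$ and $I/2\preceq\Sigma\preceq4I/3$.

Let $G=\Gamma\tilde A^{1/2}/\sqrt q$, where $\Gamma$ has independent standard Gaussian entries. Generate $W\sim N(0,I_q)$ and $U=G^\intercal W+\epsilon$, with independent $\epsilon\sim N(0,\Sigma)$.

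The range of $\tilde A$ lies in a subspace of dimension $L+1\le\min(q,q/2+1)$. With probability at least $1-\eta'$, the singular values of $\Gamma$ on that subspace lie in $[c\sqrt q,C\sqrt q]$. On this event $\operatorname{Var}(U)\preceq2I$, and Assumption 2.1 holds after $W$ is divided by four. Then $t=0$ gives $H_0$, while $t=1$ gives $H_1(c\sigma/(L+1))$ even with $\bar\Theta=\mathbb R^p$. Also

$$\frac{\sigma}{L+1}\ge c\Big\{1\wedge\frac{\log(1+\rho)}{\log(1+p)}\Big\}.$$

*Reduction to Lemma A.4.* Let $\mathbf W$ be the $n\times q$ matrix of instruments, and let $k_i$ be the eigenvalues of $\mathbf W\mathbf W^\intercal/q$. Condition on $\mathbf W$ and $O$, and integrate over $\Gamma$. In the corresponding eigenbasis, the $n$ rows of the matrix of $U$'s are independent $N(0,\Sigma+k_i\tilde A)$.

For large $C_3$, the following holds with probability at least $1-\eta'$. If $q<n$, the $q$ nonzero eigenvalues lie in $[0,\kappa]$. If $q\ge n$, all eigenvalues lie in $[1-\kappa,1+\kappa]$.

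On this event each $\Sigma+k_i\tilde A$ is a convex combination of $\Sigma_+$ and $I$, or of $\Sigma_+$ and $\Sigma_-$. The coefficients depend only on $\mathbf W$. The data can therefore be simulated, without knowing $t$, by linear combinations of the vectors $Ou_i$ of Lemma A.4 and independent standard Gaussian vectors.

Given any test, let $T$ be its rejection probability on these simulated data, averaged over $O$, $\mathbf W$ and the auxiliary noise. Count a failure of the eigenvalue event as acceptance. Then $T$ is invariant, so $|\mathbb E_1T-\mathbb E_0T|\le\gamma\le\eta'$. Allowing for the two exceptional events under each prior, the risk is at least $1-5\eta'>\eta$. □
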